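# A Direct Proof of Posterior Consistency under Hypo-Convergence and Tightness

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Consider an identifiable, dominated i.i.d. model with a Polish parameter space, and a true value in the Kullback-Leibler support of the prior. Salinetti (2003) proved that, if the average log-likelihood ratios hypo-converge almost surely to their mean, then compact sets missing the true value lose their posterior mass, and consistency is equivalent to almost sure tightness of the posteriors. We prove this by applying Fatou's lemma once, to the reciprocal of the posterior density. The proof needs no convergence of suprema, no separate bound on the marginal likelihood, and no uniform separation condition.

*Keywords:* FATOU'S LEMMA; HYPO-CONVERGENCE; POSTERIOR CONSISTENCY; TIGHTNESS.

## 1. INTRODUCTION

A posterior probability is a ratio of two integrals, and since Schwartz (1965) it has been customary to estimate them separately. The numerator is shown to be at most $e^{-n\epsilon}$. The Kullback-Leibler support condition makes the denominator at least $e^{-n\delta}$, and one takes $\delta<\epsilon$. The method is reviewed in Choi and Ramamoorthi (2008), and a deterministic version is given in Miller (2021).

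The main result of Salinetti (2003), her Propositions 4.2 and 4.3, is proved in this way. It says that, under Kullback-Leibler support and almost sure hypo-convergence, loss of tightness is the only possible cause of inconsistency. Her proof has three auxiliary inputs: a proposition on limits of suprema over compact sets, an assumed uniform gap in the Kullback-Leibler divergence, and the denominator bound, which is quoted from the literature. In the published discussion, Ghosal and van der Vaart (2003) turn the bound on suprema into tests, so that Schwartz's theorem applies. That route starts from the same bound on suprema and ends with the same bound on the denominator.

Here the likelihood is normalized at a moving point instead of at the true value. If the posterior density fails to vanish on a compact set that misses the true value, then it stays bounded away from zero along points converging to a false value. But a set of positive prior mass eventually fits the data far better than these points do, and Fatou's lemma gives a contradiction. Since only one false value is involved, no uniform estimate has to be made.

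The tools are classical. The strong law, Fubini's theorem and Fatou's lemma also underlie the usual proof of the denominator bound (Barron et al., 1999; Ghosh and Ramamoorthi, 2003, Lemma 4.4.1). Passing to a convergent sequence of points is the basic device of variational convergence (Attouch, 1984). Inverting Bayes' formula is the familiar calculation with posterior odds. The contribution is to combine these into a single step that replaces all three auxiliary inputs.

Section 2 fixes the notation and Section 3 recalls hypo-convergence. The theorem is proved in Section 4. Section 5 applies the same argument to the companion results on maximum likelihood, and Section 6 concludes.

## 2. PROBLEM SETTING

Let $\Theta$ be a complete separable metric space and $\Pi$ a prior probability on its Borel sets. Each $\theta\in\Theta$ indexes a probability $P_\theta$ on a sample space $(E,\mathcal E)$, with a jointly measurable density $f(x,\theta)$ relative to a $\sigma$-finite measure. Distinct parameters give distinct probabilities. The observations $X_1,X_2,\dots$ are i.i.d. with law $P_{\theta_0}$, and "a.s." refers to $P_{\theta_0}^\infty$. The sample point $\omega$ is suppressed in the notation.

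Put
$$
H_n(\theta)=\frac1n\log\prod_{i=1}^n\frac{f(X_i,\theta)}{f(X_i,\theta_0)},\qquad
K(\theta)=\int\log\frac{f(x,\theta_0)}{f(x,\theta)}\,P_{\theta_0}(dx),\qquad H_0=-K,
$$
with $\log0=-\infty$ and $0\cdot\infty=0$. By identifiability, $0<K(\theta)\le\infty$ for $\theta\ne\theta_0$. The point $\theta_0$ is in the *Kullback-Leibler support* of $\Pi$ if
$$
\Pi\{t:K(t)<c\}>0\qquad\text{for every }c\in(0,\infty].\tag{A}
$$
We assume (A) throughout. Salinetti also assumes her condition (B), that $\inf_{U^c}K>0$ for every open neighborhood $U$ of $\theta_0$. We do not.

For fixed $t$, the variable $\log[f(X_1,t)/f(X_1,\theta_0)]$ has integrable positive part, since $\log^+u\le u$. The strong law therefore gives $H_n(t)\to-K(t)$ a.s. By Fubini's theorem, a.s.,
$$
H_n(t)\to-K(t)\qquad\text{for }\Pi\text{-almost every }t.\tag{1}
$$

The posterior $\Pi_n$ has density
$$
p_n(\theta)=\frac{e^{nH_n(\theta)}}{\int e^{nH_n(t)}\,\Pi(dt)}\tag{2}
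$$
with respect to $\Pi$. This is a.s. well defined for every $n$. The integral is finite because its expectation is at most one. It is positive because, by (A) and (1), no likelihood factor vanishes for $t$ in a set of positive prior mass.

The posterior is *consistent at* $\theta_0$ if, a.s., $\Pi_n(U^c)\to0$ for every open neighborhood $U$ of $\theta_0$. At a given $\omega$, the sequence $\{\Pi_n\}$ is *tight* if for every $\alpha>0$ there is a compact set $C$ with $\sup_n\Pi_n(C^c)\le\alpha$.

## 3. HYPO-CONVERGENCE

The sequence $\{H_n\}$ *hypo-converges* to $H_0$ if two conditions hold at every $\theta$. The first is that
$$
\limsup H_n(\theta_n)\le H_0(\theta)\quad\text{whenever }\theta_n\to\theta\text{ along a subsequence of the integers},\tag{3}
$$
the upper limit being taken along that subsequence. The second is that some sequence $\theta_n\to\theta$ satisfies $\liminf H_n(\theta_n)\ge H_0(\theta)$. We use only (3).

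*Remark* - Almost sure hypo-convergence is a hypothesis of Salinetti's theorem. Sufficient conditions for it, in terms of upper semicontinuity and local domination, are given by Artstein and Wets (1995) and Hess (1996), and one version is quoted as Theorem 3.4 in Salinetti (2003). None of these results is used below.

## 4. POSTERIOR CONSISTENCY AND TIGHTNESS

The following statement contains Propositions 4.2 and 4.3 of Salinetti (2003).

**Proposition 4.1.** *In the setting of Section 2, suppose that (A) holds and that (3) holds a.s. Then, outside a single null set:*

*(i) for every compact $C$ not containing $\theta_0$, we have $\Pi_n(C)\le\sup_Cp_n\to0$;*

*(ii) $\Pi_n(U^c)\to0$ for every open neighborhood $U$ of $\theta_0$ if and only if $\{\Pi_n\}$ is tight.*

*In particular, the posterior is consistent at $\theta_0$ if and only if $\{\Pi_n\}$ is a.s. tight.*

*Proof.* Fix $\omega$ at which (1), (2) and (3) hold.

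(i) The inequality holds because $\Pi(C)\le1$. Suppose that the supremum does not tend to zero. By compactness there are $a>0$ and points $\theta_n\in C$ such that, along a subsequence, $p_n(\theta_n)\ge a$ and $\theta_n\to\theta\in C$. All limits are now taken along this subsequence. By (3),
$$
c:=-\limsup H_n(\theta_n)\ge K(\theta)>0 .
$$
Since also $p_n(\theta_n)>0$, the number $H_n(\theta_n)$ is finite for large $n$, and (2) gives
$$
\frac1a\ \ge\ \frac1{p_n(\theta_n)}\ =\ \int\exp\bigl\{n\,[H_n(t)-H_n(\theta_n)]\bigr\}\,\Pi(dt).\tag{4}
$$
By (1), for almost every $t$ with $K(t)<c$ the bracket has lower limit $c-K(t)>0$, so the integrand tends to infinity. By (A), these $t$ have positive prior mass. By Fatou's lemma the integral tends to infinity, a contradiction.

(ii) Suppose that $\{\Pi_n\}$ is tight. Given $\alpha>0$, take $C$ compact with $\sup_n\Pi_n(C^c)\le\alpha$. Applying (i) to the compact set $C\setminus U$ gives
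$$
\Pi_n(U^c)\le\Pi_n(C\setminus U)+\alpha\to\alpha .
$$
Hence $\Pi_n(U^c)\to0$.

The converse is the standard tightness of a convergent sequence, whose proof we recall. Given $\alpha>0$ and $k\ge1$, there is a finite union $F_k$ of closed balls of radius $1/k$ with $\sup_n\Pi_n(F_k^c)\le\alpha2^{-k}$. Indeed, the ball centered at $\theta_0$ suffices for all large $n$, and separability handles the finitely many others. The set $C=\bigcap_kF_k$ is closed and totally bounded, hence compact, and $\sup_n\Pi_n(C^c)\le\alpha$. $\square$

*Remark* - The exponential decay implicit in the original proof is retained. Suppose that $K>b\ge0$ at every point of the compact set $C$, and run the proof of (i) with $e^{nb}p_n$ in place of $p_n$. This subtracts $b$ from the bracket in (4), and the integrand diverges almost everywhere on $\{K<c-b\}$. Hence $e^{nb}\sup_Cp_n\to0$.

## 5. POSTERIOR CONSISTENCY AND APPROXIMATE MLE'S

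For $\alpha>0$ let $A_{n,\alpha}=\{\theta:H_n(\theta)>\sup H_n-\alpha\}$. Approximate maximum likelihood estimators (AMLE's) are *consistent* if, a.s., for every sequence $\alpha_n\downarrow0$ and every open neighborhood $U$ of $\theta_0$, we have $A_{n,\alpha_n}\subset U$ for large $n$.

The contradiction in (4) used only $p_n(\theta_n)\ge a$ and $c>0$. This observation gives Salinetti's Propositions 4.4, 5.1 and 5.2. It also gives her Proposition 4.1, whose hypothesis implies (a) below under her condition (B).

**Proposition 5.1.** *In the setting of Section 2, suppose that (A) holds and that, a.s., one of the following holds:*

*(a) $\limsup_n\sup_{U^c}H_n<0$ for every open neighborhood $U$ of $\theta_0$;*

*(b) condition (3) holds, and $\limsup_n\sup_{C^c}H_n<0$ for some compact $C$.*

*Then the posterior and the AMLE's are consistent at $\theta_0$.*

*Proof.* Fix $\omega$ at which (1), (2) and either (a) or (b) hold, and fix $U$. Any points $\theta_n\in U^c$, given for infinitely many $n$, have a subsequence along which $\limsup H_n(\theta_n)<0$. Under (a) this is immediate. Under (b), either infinitely many of the points lie outside $C$, or a subsequence converges in $C\setminus U$ and (3) applies.

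By the argument at (4), such points cannot all satisfy $p_n(\theta_n)\ge a>0$. Thus $\Pi_n(U^c)\le\sup_{U^c}p_n\to0$. Nor can they all belong to $A_{n,\alpha_n}$, since that would give $H_n(\theta_n)>H_n(\theta_0)-\alpha_n=-\alpha_n\to0$. Thus $A_{n,\alpha_n}\subset U$ for large $n$. $\square$

## 6. SOME CONCLUSIONS

In the proof of Proposition 4.1, compactness supplies one false value $\theta$, and hypo-convergence bounds the likelihood along points approaching it. The support condition supplies a set of positive prior mass that is closer to the truth than $\theta$ in Kullback-Leibler divergence. Identity (4) compares the two directly.

The comparison needs only $K(\theta)>0$ at that one point. This is why neither condition (B), nor an argument that $K$ is bounded away from zero on the compact set, is required. Verifying tightness in a given model remains a separate problem, as it is in Salinetti (2003).
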